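# The Price of Anchoring: Lower Bounds that Separate SVRG from SARAH in Non-Convex Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many variance reduced methods for federated learning are built on either the anchored SVRG estimator or the recursive SARAH estimator. Consider an average of $D$ non-convex $L$-smooth losses with initial gap $\Delta$. The known costs of finding an $\varepsilon$-stationary point with the two estimators are of order $D^{2/3}L\Delta/\varepsilon^2$ and $D^{1/2}L\Delta/\varepsilon^2$, respectively. We prove that a polynomial gap is forced by the information that SVRG estimates carry. Our lower bounds cover every randomized algorithm that sees the data only through full gradients and SVRG estimates, with samples drawn uniformly with replacement. They hold for large $D$, small $\varepsilon$ and high dimension.

For mini-batches of size at least two, the optimal cost is $\Theta(D^{2/3}L\Delta/\varepsilon^2)$. If the average loss is $\lambda$-weakly convex and $L/\lambda\le c\sqrt D$, it is $\Theta(D^{2/3}(L^2\lambda)^{1/3}\Delta/\varepsilon^2)$. For single-sample estimates that use the latest anchor and hide the sampled index, we prove $\tilde\Omega(D^{5/8}L\Delta/\varepsilon^2)$. For these estimates we also determine the optimal cost up to logarithms when $D^{1/8}\le L/\lambda\le\sqrt D/\log^9D$.

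## KEYWORDS

Federated Learning, Variance Reduction, Non-Convex Optimization, Lower Bounds

## 1 INTRODUCTION

Federated Learning (FL) alternates expensive global steps with cheap stochastic ones. Variance reduction has the same structure: it computes a full gradient at an *anchor* point and then takes many sampled steps. SVRG [12] compares each sampled gradient with its value at the anchor. SARAH [15] compares it with its value at the previous iterate.

The FedProxVR algorithm of Dinh et al. [10] accepts either estimator. Its authors assume smooth samples and weakly convex device losses, and they tune the algorithm to minimize a training time in which global and local steps have different prices. Their sufficient condition for convergence is stricter for SVRG, and they point out the lack of a concrete theoretical comparison between the two estimators.

Upper bounds cannot settle this comparison. The exponent $2/3$ for SVRG dates from 2016 [2, 19], and recursive estimators reach $1/2$ [11, 21]. A better analysis, momentum, a proximal term, or a longer memory could conceivably close the gap. We ask whether *any* way of processing SVRG estimates can do so.

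The main obstacle is that the dataset is finite. An epoch of order $D$ draws contains order $D$ repeated indices, and two draws of one index at nearby points contain the difference that SARAH uses. A lower bound must therefore show that these repetitions cannot be exploited. Our contributions are as follows. All of them concern uniform sampling with replacement, large $D$, small $\varepsilon$ and high dimension.

- **Mini-batch SVRG.** For batches of size at least two, we determine the optimal cost up to constants whenever $L/\lambda\le c\sqrt D$ (Theorem 1). The lower bound holds even if the algorithm sees all sampled indices and every individual gradient at every anchor. In particular, the exponent $2/3$ cannot be improved.
- **Single-sample SVRG.** When the index is hidden and the latest anchor is used, we prove that the exponent is at least $5/8$ (Theorem 2). The same theorem is tight up to logarithms for $D^{1/8}\le L/\lambda\le\sqrt D/\log^9D$. For $\lambda=L$, we do not close the gap between $5/8$ and $2/3$.
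- **Training time.** Let $\gamma$ be the price of a sample relative to a global step, with $1/D\le\gamma\le(c\lambda/L)^2$, and let samples be charged one after another. The optimal time with mini-batch SVRG scales as $\gamma^{1/3}$, whereas SARAH achieves $\gamma^{1/2}$ (Corollary 1).

Sections 2 and 3 present related works and the model. Section 4 gives the hard instance and the results. All proofs are in the Appendix.

## 2 RELATED WORKS

The $O(D+D^{2/3}L\Delta/\varepsilon^2)$ bound for SVRG is due to Reddi et al. [19] and Allen-Zhu and Hazan [2], and a proximal mini-batch version appears in [20]. Allen-Zhu's Natasha [1] uses the same estimator and improves the leading term to $D^{2/3}(L^2\lambda)^{1/3}\Delta/\varepsilon^2$ for $\lambda\ge L/\sqrt D$. SPIDER [11] and SpiderBoost [21] obtain $O(D+\sqrt D L\Delta/\varepsilon^2)$ with the SARAH estimator. Federated uses of these estimators include [10, 13]. Our upper bounds only adapt [1, 21] to a general anchor price. The lower bounds are our contribution.

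Earlier lower bounds for non-convex finite sums let the algorithm choose the index, so they cannot exceed the $\sqrt D$ rate. That rate was shown to be necessary under mean-squared smoothness in [11, 24]. Peng, Tang and Jia [17] recently proved it for individually smooth losses and all randomized algorithms. Arjevani et al. [4] give tight bounds for bounded-variance stochastic oracles, without full gradients. The effect of hiding indices was studied for convex sums in [3, 5]. We know of no earlier lower bound above the $\sqrt D$ rate that covers all algorithms based on SVRG estimates.

Several of our tools come from other work. Chains with flat gates and hidden random directions are from [8, 22], and [17] combines such gates with an information bound for each stage. Solving a sparse random linear system along a forest is familiar from perfect hashing [14]. Moment matching comes from lower bounds for support-size estimation [18, 23], and we apply Markov's inequality on a grid as in [16].

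## 3 SYSTEM MODEL

The training loss is
$$F(w)=\frac1D\sum_{i=1}^Df_i(w).\tag{1}$$

**Assumption 1.** *Each $f_i$ has an $L$-Lipschitz gradient, $F+\frac\lambda2\|\cdot\|^2$ is convex for some $0<\lambda\le L$, and $F(0)-\inf F\le\Delta$.*

We write $\kappa=L/\lambda$. The case $\lambda=L$ is the general smooth problem. The goal is a point $\hat w$ with $\mathbb E\|\nabla F(\hat w)\|\le\varepsilon$. A lower bound for this goal also applies to the squared criterion used in [10]. Logarithms are natural, and $c,C$ denote positive absolute constants that may change from line to line.

The SVRG estimate at $w$ with anchor $\bar w$ is
$$v=\nabla f_i(w)-\nabla f_i(\bar w)+\nabla F(\bar w).\tag{2}$$
An anchor costs $\tau\in[1,D]$, and each sampled index costs $1$. Taking $\tau=D$ counts gradient evaluations, up to a factor of two. Indices are independent and uniform, and they are drawn after the query point is chosen. We consider two classes of algorithms.

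**Mini-batch algorithms.** An anchor query at $\bar w$ returns all of $\nabla f_1(\bar w),\dots,\nabla f_D(\bar w)$. A sample query specifies a point $w$ and a size $b\ge2$. It returns the indices $i_1,\dots,i_b$ and the sum $\sum_l\nabla f_{i_l}(w)$. This determines the mini-batch average of (2) for every past anchor.

**Single-sample algorithms.** An anchor query returns $\nabla F(\bar w)$. A sample query at $w$ returns (2) for the latest anchor, without the index. Batches of any size can be formed by repeating a query.

Algorithms may be randomized, may interleave their queries freely, and may output any point. Their memory and computation are unlimited. Let $\mathcal T_{\rm mb}$ and $\mathcal T_{\rm one}$ be the smallest cost budgets with which an algorithm of the respective class reaches the goal on every instance of Assumption 1, in every dimension.

The model has two readings in FL. First, (1) may be the loss of one device, or of several devices with identical data whose samples are counted in total. FedProxVR with SVRG is then an algorithm of this kind. Second, each $f_i$ may be the loss of a stateless device. An anchor is then a round of full participation, and $b\ge2$ means that the server sees only sums over random cohorts, as under secure aggregation [7].

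## 4 LOWER BOUND DESIGN AND ANALYSIS

### 4.1 Instance Design

The instance has $K$ blocks of $M$ stages each, and we set $n=KM$. Its variable is
$$w=(s,y,z_1,\dots,z_n)\in\mathbb R\times\mathbb R^p\times(\mathbb R^d)^n,\qquad p=\lceil64\log D\rceil .$$
Stage $t$ has a hidden unit *target* $u_t\in\mathbb R^p$ and a hidden unit *key* $e_t\in\mathbb R^d$. When the *clock* $s$ is at stage $t$, the average gradient pulls $y$ toward $u_t$. Reaching the target reveals the key, which allows the clock to advance.

The clock travels a distance of order $M$ in each block. Smooth losses can therefore build up gradient noise of order $M$. All stages share the variable $y$, so this noise hides every target in the block.

**Notation.** Fix a smooth nondecreasing $\Gamma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let
$$\chi(x)=\Gamma(2-|x|),\qquad \Phi(x)=3\int_{-\infty}^x\chi,\qquad [x]=\sqrt{1+\|x\|^2}.$$
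Block $k$ consists of the stages $\mathcal S_k=\{(k-1)M+1,\dots,kM\}$. Put $s_k=20kM$, and put $c_t=s_k+4(t-(k-1)M)$ for $t\in\mathcal S_k$. The same formula defines $c_{n+1}$. Let $\ell_t=M$ if $M$ divides $t$, and $\ell_t=1$ otherwise. For $1\le t\le n$, define
$$\alpha_t=\frac{\langle u_t,y\rangle}{[y]},\qquad \zeta_t=\langle e_t,z_t\rangle-\frac{[z_t]}2,\qquad a_t=\Gamma\Big(\frac{\zeta_t}{\ell_t}-1\Big),$$
$$\Psi_t(\zeta)=3\int_0^\zeta\Gamma(x)\Gamma(2\ell_t+1-x)\,dx,\qquad \Omega_t(s)=\int_0^s\big(\Gamma(x-c_t)-\Gamma(x-c_{t+1})\big)dx .$$
Also set $a_0=1$, $a_{n+1}=0$ and $\Omega_0(s)=\int_0^s(1-\Gamma(x-c_1))\,dx$.

**Common part.** With $A=22\|\chi'\|_\infty+1$, let
$$\begin{aligned}G(w)={}&\frac{\|y\|^2}2+\sum_{t=1}^n[z_t]+A\Big(s-2\sum_{t=0}^na_t\Omega_t(s)\Big)\\&-\sum_{t=1}^n\Big(\Psi_t(\zeta_t)+\big(a_{t+1}+a_{t-1}\chi(s-c_t)\Gamma(4\alpha_t-1)\big)\Phi(\zeta_t)\Big).\end{aligned}\tag{3}$$

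**Sample losses.** Given vectors $Y_{i,t}\in\mathbb R^p$ and $X_{i,k}\in\mathbb R^{p+2}$, let
$$f_i=G+\sum_{k=1}^K\Xi_k\,h_{i,k},\qquad \Xi_k=a_{(k-1)M}\;\chi\Big(\frac{s-s_k}{5M}\Big)\chi\Big(\frac{\|y\|}M\Big),\tag{4}$$
$$h_{i,k}(s,y)=-\sum_{t\in\mathcal S_k}\chi(s-c_t)\frac{\langle Y_{i,t},y\rangle}{[y]}+M\big\langle X_{i,k},(M,\,s-s_k,\,y)\big\rangle .\tag{5}$$
The *range* of block $k$ is the set $|s-s_k|<10M$. These ranges are disjoint, and $\Xi_k$ vanishes outside its own range.

Let a bar denote the average over $i$. Block $k$ is *$\Lambda$-admissible* if, for all $i$ and all $t\in\mathcal S_k$,
$$\|Y_{i,t}\|\le\Lambda,\quad\|X_{i,k}\|\le\Lambda,\quad\|\bar Y_t-10u_t\|\le\delta,\quad M\|\bar X_k\|\le\delta .\tag{6}$$

**Lemma 1.** *There are absolute constants $\delta,M_0,C_0$ such that the following holds if $M\ge M_0$, $\Lambda\ge1$ and every block is $\Lambda$-admissible.*

*a) Each $f_i$ is $C_0\Lambda$-smooth, $F$ is $C_0$-smooth, and $F(0)-\inf F\le C_0KM$.*

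*b) If $\|\nabla F(w)\|\le1/20$, then $\zeta_n>0$.*

### 4.2 Complexity Analysis

On the support of $\Xi_k$, knowing the value and gradient of $h=h_{i,k}$ is equivalent to knowing
$$O_i=\Big(\frac{h-\langle\nabla h,(s-s_k,y)\rangle}{M^2},\ \frac{\nabla h}M\Big)=X_{i,k}+BY_{i,t},\qquad\|B\|\le\frac{C_1}M .\tag{7}$$
Here $t$ is the stage with $|s-c_t|<2$, the matrix $B$ depends only on $(s,y)$, and $C_1$ is an absolute constant. If there is no such stage, then $B=0$. This leads to a game on a single block.

**Block game.** Targets $u=(u_1,\dots,u_M)$ are drawn independently and uniformly from the unit sphere. The vectors $(X_i,Y_{i,t})$ are drawn from a *block law*, which may depend on $u$. A player with budget $\tau_0$ may make at most $\tau_0$ probes and draw at most $\tau_0$ indices.

A *probe* is a vector $y$. It discloses the first undisclosed target $u_t$ if $\langle u_t,y\rangle>[y]/4$. A *request* specifies $t$ and a matrix $B$ with $\|B\|\le C_1/M$, and it is answered in one of two ways.

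- In the *mini-batch game*, the player draws two or three indices, as it prefers. It sees the indices and the sum of their $O_i$.
- In the *single-sample game*, the vectors $X_i,Y_{i,t}$ vanish outside a fixed *carrier set* $I$ with $|I|\le D/2$. One index is drawn. The player sees $O_i$, and it also sees $i$ if $i\notin I$.

The player wins if all $M$ targets are disclosed.

**Lemma 2.** *Let $M\ge M_0$, $\Lambda\ge\kappa$ and $\tau_0\le\tau$. Suppose that a block law is $\Lambda$-admissible with probability at least $9/10$, and that no player with budget $\tau_0$ wins with probability above $1/25$. If $L\Delta/\varepsilon^2\ge C\Lambda M$, then the corresponding class of algorithms needs cost at least*
$$c\,\frac{\tau_0}{\Lambda M}\cdot\frac{L\Delta}{\varepsilon^2}.$$

The two main theorems follow from two different block laws.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, if $\tau\le D$, $\kappa\le c\sqrt\tau$ and $L\Delta/\varepsilon^2\ge\sqrt\tau$, then*
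$$c\,\frac{\tau^{2/3}(L^2\lambda)^{1/3}\Delta}{\varepsilon^2}\ \le\ \mathcal T_{\rm mb}\ \le\ C\Big(\tau\log(2\kappa)+\frac{\tau^{2/3}(L^2\lambda)^{1/3}\Delta}{\varepsilon^2}\Big).\tag{8}$$
*The upper bound also holds for $\mathcal T_{\rm one}$.*

**Theorem 2.** *There are absolute constants $c,D_0>0$ such that, if $\tau=D\ge D_0$, $\kappa\le\sqrt D/\log^9D$ and $L\Delta/\varepsilon^2\ge\sqrt D$, then*
$$\mathcal T_{\rm one}\ \ge\ \frac c{\log^4D}\cdot\frac{D^{2/3}}{\max\{\kappa,D^{1/8}\}^{1/3}}\cdot\frac{L\Delta}{\varepsilon^2}.\tag{9}$$

**Remark 1.**

(1) SARAH reaches the goal at cost $O(\tau+\sqrt\tau L\Delta/\varepsilon^2)$ (Appendix F). Under the conditions of Theorem 1, it therefore beats every mini-batch algorithm by a factor $\Omega((\sqrt\tau/\kappa)^{1/3})$. For $\tau=D$ and $\lambda=L$, this factor is $D^{1/6}$.

(2) For $\lambda=L$, the bound (9) is $\tilde\Omega(D^{5/8}L\Delta/\varepsilon^2)$. For $\kappa\ge D^{1/8}$, it matches (8) up to logarithms. Natasha's rate [1] is thus near-optimal for single-sample SVRG in that range.

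(3) The two proofs handle repeated indices differently. In Theorem 1, the batches and indices drawn in a block form a forest with high constant probability, so the noise cannot be cancelled. In Theorem 2, the dataset contains duplicates. Their multiplicities are chosen so that a loss seen more than once carries no information about the targets, while the average loss still points toward them.

### 4.3 Optimal Training Time

As in [10], let a global step take time $d_{com}$, let a sample take time $d_{cmp}$, and set $\gamma=d_{cmp}/d_{com}$. A run with $T$ anchors and $Q$ samples takes time $Td_{com}+Qd_{cmp}$. This is $d_{cmp}$ times its cost with $\tau=1/\gamma$, so Theorem 1 and Remark 1 give the following.

**Corollary 1.** *Let $1/D\le\gamma\le(c/\kappa)^2$, and let $\varepsilon$ be sufficiently small. The optimal training time of mini-batch algorithms is*
$$\Theta\big(d_{com}\,\gamma^{1/3}(L^2\lambda)^{1/3}\Delta/\varepsilon^2\big),$$
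*while SARAH takes time $O(d_{com}\,\gamma^{1/2}L\Delta/\varepsilon^2)$.*

The optimum here is over all algorithms in the class. It includes every choice of step size, proximal penalty, local accuracy and epoch length.

## 5 CONCLUSIONS

Under uniform sampling with replacement, the advantage of SARAH over SVRG comes from the information in the estimators. With mini-batches of size at least two, no processing of SVRG estimates improves the exponent $2/3$. With single samples, hidden indices and the latest anchor, the exponent is at least $5/8$. The exact single-sample rate for $\kappa<D^{1/8}$ remains open. Our bounds do not cover methods that choose their indices or, like SAGA, see individual sampled gradients together with their indices.

## REFERENCES

[1] Z. Allen-Zhu. 2017. Natasha: Faster Non-Convex Stochastic Optimization via Strongly Non-Convex Parameter. *ICML*. arXiv:1702.00763.

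[2] Z. Allen-Zhu and E. Hazan. 2016. Variance Reduction for Faster Non-Convex Optimization. *ICML*.

[3] Y. Arjevani. 2017. Limitations on Variance-Reduction and Acceleration Schemes for Finite Sums Optimization. *NeurIPS*.

[4] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. 2023. Lower Bounds for Non-Convex Stochastic Optimization. *Math. Program.* 199.

[5] Y. Arjevani, A. Daniely, S. Jegelka, and H. Lin. 2020. On the Complexity of Minimizing Convex Finite Sums Without Using the Indices of the Individual Functions. arXiv:2002.03273.

[6] K. Ball. 1997. An Elementary Introduction to Modern Convex Geometry. In *Flavors of Geometry*.

[7] K. Bonawitz et al. 2017. Practical Secure Aggregation for Privacy-Preserving Machine Learning. *CCS*.

[8] Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. 2020. Lower Bounds for Finding Stationary Points I. *Math. Program.* 184.

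[9] D. Davis and D. Drusvyatskiy. 2019. Stochastic Model-Based Minimization of Weakly Convex Functions. *SIAM J. Optim.* 29.

[10] C. T. Dinh, N. H. Tran, T. D. Nguyen, W. Bao, A. Y. Zomaya, and B. B. Zhou. 2020. Federated Learning with Proximal Stochastic Variance Reduced Gradient Algorithms. *ICPP*.

[11] C. Fang, C. J. Li, Z. Lin, and T. Zhang. 2018. SPIDER: Near-Optimal Non-Convex Optimization via Stochastic Path-Integrated Differential Estimator. *NeurIPS*.

[12] R. Johnson and T. Zhang. 2013. Accelerating Stochastic Gradient Descent Using Predictive Variance Reduction. *NeurIPS*.

[13] J. Konečný, H. B. McMahan, D. Ramage, and P. Richtárik. 2016. Federated Optimization: Distributed Machine Learning for On-Device Intelligence. arXiv:1610.02527.

[14] B. Majewski, N. Wormald, G. Havas, and Z. Czech. 1996. A Family of Perfect Hashing Methods. *Comput. J.* 39.

[15] L. Nguyen, J. Liu, K. Scheinberg, and M. Takáč. 2017. SARAH: A Novel Method for Machine Learning Problems Using Stochastic Recursive Gradient. *ICML*.

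[16] N. Nisan and M. Szegedy. 1994. On the Degree of Boolean Functions as Real Polynomials. *Comput. Complexity* 4.

[17] Y. Peng, Z. Tang, and W. Jia. 2026. Dense Weak Hiding: Closing Complexity Gaps in Nonconvex and PL Finite-Sum Optimization under Individual Smoothness. arXiv:2609.00045.

[18] S. Raskhodnikova, D. Ron, A. Shpilka, and A. Smith. 2009. Strong Lower Bounds for Approximating Distribution Support Size and the Distinct Elements Problem. *SIAM J. Comput.* 39.

[19] S. Reddi, A. Hefny, S. Sra, B. Póczos, and A. Smola. 2016. Stochastic Variance Reduction for Nonconvex Optimization. *ICML*.

[20] S. Reddi, S. Sra, B. Póczos, and A. Smola. 2016. Proximal Stochastic Methods for Nonsmooth Nonconvex Finite-Sum Optimization. *NeurIPS*.

[21] Z. Wang, K. Ji, Y. Zhou, Y. Liang, and V. Tarokh. 2018. SpiderBoost: A Class of Faster Variance-Reduced Algorithms for Nonconvex Optimization. arXiv:1810.10690.

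[22] B. Woodworth and N. Srebro. 2016. Tight Complexity Bounds for Optimizing Composite Objectives. *NeurIPS*.

[23] Y. Wu and P. Yang. 2019. Chebyshev Polynomials, Moment Matching, and Optimal Estimation of the Unseen. *Ann. Statist.* 47.

[24] D. Zhou and Q. Gu. 2019. Lower Bounds for Smooth Nonconvex Finite-Sum Optimization. *ICML*.

## A REVIEW OF USEFUL EXISTING RESULTS

### A.1 Concentration

Let $u$ be uniform on the unit sphere of $\mathbb R^p$, and let $\xi\sim N(0,I_p)$. For fixed $x$ and $0\le a\le1/2$, the spherical cap bound [6] and Gaussian concentration give
$$\Pr(\langle u,x\rangle>a\|x\|)\le e^{-pa^2/2},\qquad\Pr(\|\xi\|>2\sqrt p)\le e^{-p/2}.\tag{10}$$

### A.2 Relative entropy

We use the chain rule and the fact that relative entropy is at most the chi-square divergence. For any event $E$, data processing gives
$$P(E)\le\frac{\mathrm{KL}(P\|Q)+\log2}{\log(1/Q(E))}.\tag{11}$$

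### A.3 Markov's inequality for polynomials

A real polynomial $q$ of degree at most $J$ satisfies
$$\max_{[0,1]}|q'|\le2J^2\max_{[0,1]}|q|.\tag{12}$$

## B PROOF OF LEMMA 1

### B.1 Smoothness and initial gap

View $G-\sum_t[z_t]$ as a function of $(s,y,\zeta)$. For $t\ge1$ we have $0\le\Omega_t\le20\ell_t$, so every first derivative in a variable $\zeta_t$ is bounded by a constant. All second derivatives are bounded as well.

Each $\zeta_t$ interacts only with $\zeta_{t\pm1}$ and with $(s,y)$. At any point, only a bounded number of the summands have nonzero derivatives in $(s,y)$. The Hessian therefore has bounded operator norm. Since
$$\|\nabla\zeta_t\|\le3/2,\qquad\|\nabla^2\zeta_t\|\le1/(2[z_t]),$$
and $[z_t]$ is $1$-smooth, the chain rule shows that $G$ is $C$-smooth.

The factor $a_{(k-1)M}$ varies only where $\zeta_{(k-1)M}\ge M$, and there $[z_{(k-1)M}]\ge M$. Hence $\|\nabla\Xi_k\|\le C/M$ and $\|\nabla^2\Xi_k\|\le C/M^2$. Let $h$ have the form (5), with $\max_t\|Y_t\|\le\mathsf y$ and $\|X\|\le\mathsf x$. The product rule gives
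$$|\Xi_kh|\le C(\mathsf y+M^2\mathsf x),\quad\|\nabla(\Xi_kh)\|\le C(\mathsf y+M\mathsf x),\quad\|\nabla^2(\Xi_kh)\|\le C(\mathsf y+\mathsf x).\tag{13}$$
The block ranges are disjoint, so (6) and (13) prove both smoothness claims.

For the gap, note that $F(0)=n$. We also have $s-2\Omega_0(s)\ge-c_1-1$, $\Psi_t\le9\ell_t$, $\Phi\le12$ and $\sum_t\ell_t\le2n$. Together with (13), these give $\inf F\ge-Cn$.

### B.2 Stationary points

Define
$$g=\nabla G-10\sum_k\Xi_k\sum_{t\in\mathcal S_k}\nabla\big(\chi(s-c_t)\alpha_t\big).$$
By (6), (13) and the bound on $\nabla\Xi_k$, we have $\|\nabla F-g\|\le C(\delta+1/M)$. This is at most $1/20$ for suitable $\delta$ and $M_0$. So assume that $\|g\|\le0.1$. We show that $a_n=1$, which implies $\zeta_n>0$.

**The keys.** Let $\pi_t$ be minus the derivative of $G-\sum_{t'}[z_{t'}]$ with respect to $\zeta_t$. Every contribution to $\pi_t$ is nonnegative, so
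$$\pi_t\ge\Psi_t'(\zeta_t)+\big(a_{t+1}+a_{t-1}\chi(s-c_t)\Gamma(4\alpha_t-1)\big)\Phi'(\zeta_t)\ge0.\tag{14}$$
With $\hat z=z_t/[z_t]$, the $z_t$-component of $g$ is $\hat z-\pi_t(e_t-\hat z/2)$. Since $\|\hat z\|<1$, we get $\pi_t\le2.2$. Solving for $\hat z$ also shows that it lies within $0.1$ of $re_t$ for some $r\ge0$.

If $\zeta_t<0$, then $\langle e_t,\hat z\rangle<1/2$. It follows that $r<0.6$, $\|\hat z\|<0.7$ and $[z_t]<1.5$. Therefore
$$\zeta_t=[z_t]\big(\langle e_t,\hat z\rangle-\tfrac12\big)>-1.$$
Thus $\zeta_t>-1$ in all cases.

Since $\Psi_t'=3$ on $[1,2\ell_t]$, inequality (14) excludes that interval. So either $a_t=1$, or $a_t=0$ and $|\zeta_t|<1$. In the second case $\Phi'(\zeta_t)=3$, and (14) forces
$$a_{t+1}=0,\qquad a_{t-1}\chi(s-c_t)\Gamma(4\alpha_t-1)<1.\tag{15}$$

Suppose that $a_n=0$, and let $t\in\mathcal S_k$ be the first index with $a_t=0$. By (15), $a_{t'}=1$ exactly when $t'<t$.

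**The clock.** The $s$-component of $g$ differs from $A(2\Gamma(s-c_t)-1)$ by at most $22\|\chi'\|_\infty=A-1$. Hence $s\in[c_t,c_t+1]$, and so $\chi(s-c_t)=1$.

**The target.** The $y$-component of $g$ is $y-q\nabla\alpha_t$, where
$$q=10\,\Xi_k+4\Gamma'(4\alpha_t-1)\Phi(\zeta_t)\in[0,C].$$
Put $r=q/[y]$. We have $\|\nabla\alpha_t\|\le1/[y]$ and $\langle u_t,\nabla\alpha_t\rangle=(1-\alpha_t^2)/[y]$. Consequently,
$$\|y\|\le r+0.1,\qquad\langle u_t,y\rangle\ge(1-\alpha_t^2)r-0.1.\tag{16}$$
The first inequality gives $\|y\|\le M$ when $M_0$ is large. Thus $\Xi_k=1$ and $q\ge10$. The second gives $\alpha_t\ge-0.1$.

If $\alpha_t<1/2$, then (16) yields
$$0.75r-0.1<[y]/2\le(r+1.1)/2 .$$
Then $r<2.6$ and $q=r[y]<2.6\cdot3.7<10$, which is impossible. So $\alpha_t\ge1/2$ and $\Gamma(4\alpha_t-1)=1$. This contradicts (15). ∎

## C PROOF OF LEMMA 2

Let $K$ be even. Draw the blocks, including their targets, independently from the given law conditioned on admissibility. Under this conditioning, every player wins with probability at most $1/20$. In the single-sample case, relabel the indices so that odd and even blocks have disjoint carrier sets. Draw the keys independently and uniformly from the unit sphere. Consider an algorithm with budget at most $\tau_0K/4$.

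**An ideal run.** Keep a counter $j$, initially $0$. Call a query *regular* if $\zeta_t\le0$ for all $t>j$. Answer each query using (3)–(5) with $a_t$ and $\Psi_t$ replaced by zero for all $t>j$. Then increase $j$ by one if $j<n$ and $\alpha_{j+1}>1/4$. The gradients at an anchor are fixed when that anchor is queried.

A regular query receives its true answer, because the removed terms vanish there together with their gradients. In the ideal run, the common part $G$ is evaluated using only the targets and keys whose indices are at most the updated counter. Indeed, the factor $a_{t-1}\Gamma(4\alpha_t-1)$ vanishes with its gradient for $t\ge j+2$. It also does so for $t=j+1$ unless the counter increases.

Keys beyond the counter are therefore independent of the history. By (10), each query, and also the output, is irregular with probability at most $ne^{-d/8}$. Choose $d$ so that $(\tau_0K+1)ne^{-d/8}\le1/100$. With probability at least $99/100$, the real and ideal runs then coincide and the output is regular.

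**Phases.** In the ideal run, phase $k$ consists of the queries made while $(k-1)M\le j<kM$. Before this phase $\Xi_k$ is replaced by zero, so the earlier history is independent of block $k$.

In the mini-batch case, call every phase *clean*. In the single-sample case, call phase $k$ clean unless the anchor in use at its start lies in the range of a block with the same parity as $k$. Let $E_k$ be the event that phase $k$ is clean and is completed with no anchor query and at most $\tau_0$ sampled indices.

We claim that $\Pr(E_k)\le1/20$. A player in the game for block $k$ can draw all keys and all other blocks itself, and simulate the run up to phase $k$. During that phase, it probes the $y$-component of each query. When the query lies in the range of block $k$ and $\|y\|\le2M$, the player obtains the required values and gradients of $h_{i,k}$ from (7). All other sample queries do not involve $h_{i,k}$, and the player draws their indices itself. The two cases are completed as follows.

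- In the mini-batch case, the player splits each batch into parts of size two or three and adds up the replies.
- In the single-sample case, the player also needs $\nabla f_i(\bar w)$. In a clean phase this vector is the same for all $i$ in the carrier set of block $k$. For every other $i$, the game reveals the index.

The player stops if the phase is not clean, if an anchor is requested, or if its budget would be exceeded. It wins whenever $E_k$ occurs, which proves the claim.

**Counting.** Suppose that all phases are completed, and group them into consecutive pairs. A pair that contains an anchor query costs at least $\tau\ge\tau_0$. In any other pair the anchor does not change, so at least one of its two phases is clean. That phase costs more than $\tau_0$ unless its event $E_k$ occurs. The total cost is therefore at least
$$\tau_0\Big(\frac K2-\sum_k\mathbf 1_{E_k}\Big).$$
Completing all phases within the budget thus requires $\sum_k\mathbf 1_{E_k}\ge K/4$. This event has probability at most $1/5$.

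If $j<n$ at the end and the output is regular, then $\zeta_n\le0$. Lemma 1(b) now gives
$$\mathbb E\|\nabla F(\hat w)\|\ge0.79/20>1/40 .$$
By averaging, this inequality holds for some fixed admissible instance.

**Scaling.** Put $\ell=L/(C_0\Lambda)$, and replace each $f_i(w)$ by
$$\frac{(40\varepsilon)^2}{\ell}f_i\Big(\frac{\ell w}{40\varepsilon}\Big).$$
The new losses are $L$-smooth. Their average is $(L/\Lambda)$-smooth, and hence $\lambda$-weakly convex. Gradients are multiplied by $40\varepsilon$, and the initial gap is at most $1600C_0^2\Lambda MK\varepsilon^2/L$.

Take the largest even $K$ for which this bound is at most $\Delta$. The hypothesis on $\varepsilon$ gives $K\ge2$ and $K\ge cL\Delta/(\Lambda M\varepsilon^2)$. The budget $\tau_0K/4$ is insufficient, which proves the lemma. ∎

## D PROOF OF THE LOWER BOUND IN THEOREM 1

The following lemma is used for both theorems.

**Lemma 3.** *Let $\tau_0\le D$. Fix the player's random seed, and condition on side information that is independent of $u$. Let $P_u$ be the law of the transcript given $u$. Let $Q_u$ be its law in a reference game where probes are unchanged but requests are answered from data independent of $u$. Then the player wins with probability at most*
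$$\frac{64\,\big(\mathbb E_u\mathrm{KL}(P_u\|Q_u)+1\big)}{pM}.$$

*Proof.* In the reference game, condition on the data and on $u_1,\dots,u_{t-1}$. The probes aimed at $u_t$ then follow a fixed sequence until one succeeds. By (10), some probe succeeds with probability at most $De^{-p/32}\le e^{-p/64}$. Hence the reference game is won with probability at most $e^{-pM/64}$. Apply (11) to the two joint laws of $u$ and the transcript. ∎

**The block law.** Set
$$M=\lfloor(\tau/\kappa^2)^{1/3}\rfloor,\qquad\Lambda=10\kappa,\qquad\tau_0=c_*\tau,$$
where $c_*$ is a small absolute constant. By taking $c$ small in Theorem 1, we can make $M$ larger than any prescribed constant. Let
$$Y_{i,t}=10u_t,\qquad X_i=\frac{\Lambda\,\xi_i}{2\sqrt{p+2}},$$
with independent $\xi_i\sim N(0,I_{p+2})$. By (10), all $X_i$ satisfy $\|X_i\|\le\Lambda$ except with probability $De^{-p/2}$. Moreover,
$$\mathbb E\,M^2\|\bar X\|^2=25\kappa^2M^2/D\le25/M .$$
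The law is therefore admissible with probability at least $9/10$.

**The sampled indices form a forest.** Draw $\lfloor\tau_0\rfloor$ independent triples of indices in advance. The $q$-th request uses the first two entries, or all three entries, of the $q$-th triple. These triples are our side information.

Form the bipartite multigraph that joins each triple to its three entries. The expected number of cycles through $l$ triples is at most $(6\tau_0/D)^l$, where $l=1$ counts repeated entries. For small $c_*$, the graph is therefore a forest except with probability $12c_*$.

Let $\Pi$ be the sum of $l^2$ over all directed paths that start and end at a triple, where $l\ge1$ is the number of triples on the path. Counting the possible paths gives
$$\mathbb E\,\Pi\le\sum_{l\ge1}l^2\,\tau_0\,(9\tau_0/D)^{l-1}\le2\tau_0.\tag{17}$$

**The signal can be absorbed into the noise.** Fix $u$ and a forest. After rescaling, the $q$-th reply is
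$$o_q=\mu_q+\sum_{i\in S_q}\xi_i,\qquad\|\mu_q\|^2\le\mu_*^2:=\frac{Cp}{\kappa^2M^2}.$$
The index set $S_q$ and the shift $\mu_q$ are determined by the earlier replies. Let $S$ be the matrix with rows $\mathbf 1_{S_q}$, and let $\mu$ be the matrix with rows $\mu_q$.

We solve $SH=\mu$ along the forest formed by the sets $S_q$ and their indices. Root each tree at an index, and set $H_i=0$ at roots and at unused indices. Each set $S_q$ has one parent index. It also has at least one child index, *because $|S_q|\ge2$*. Moving away from the root, assign $\mu_q-H_{\rm parent}$ to one child and zero to any other child.

If $S_q$ is the $l$-th set on its path from the root, the assigned vector has norm at most $l\mu_*$. Hence
$$\|H\|_F^2\le\mu_*^2\,\Pi.\tag{18}$$
The construction works for every right-hand side, so $S$ has full row rank.

**Relative entropy.** Take the reference game with $Y=0$. Gram–Schmidt gives $S=UE$, where $U$ is lower triangular and invertible and $E$ has orthonormal rows. The first $q$ rows of $U^{-1}$ and of $E$ are determined before the $q$-th reply. We have
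$$(U^{-1}o)_q=(U^{-1}\mu)_q+(E\xi)_q ,$$
and $(E\xi)_q$ is standard Gaussian given the earlier replies. In the reference game the first term is absent. The chain rule and (18) give
$$\mathrm{KL}(P_u\|Q_u)=\tfrac12\mathbb E\|U^{-1}\mu\|_F^2=\tfrac12\mathbb E\|EH\|_F^2\le\tfrac12\mu_*^2\,\Pi .$$

Apply Lemma 3 and average over the triples. By (17) and $\kappa^2M^3\ge\tau/8$, the winning probability is at most
$$12c_*+\frac{C\tau_0}{\kappa^2M^3}+\frac{64}{pM}\le Cc_*+\frac{64}{pM}\le\frac1{25}.$$
Finally, $\Lambda M\le10(\kappa\tau)^{1/3}\le10c^{1/3}\sqrt\tau$, so Lemma 2 applies when $c$ is small. It gives a lower bound of order $\tau^{2/3}\kappa^{-1/3}L\Delta/\varepsilon^2$, which is the left side of (8). ∎

## E PROOF OF THEOREM 2

Set
$$J=\lceil\log D\rceil,\quad R=2J^2,\quad m=\Big\lfloor\frac D{2R}\Big\rfloor,\quad\bar\kappa=\max\{\kappa,D^{1/8}\},\quad M=\lfloor(m/\bar\kappa^2)^{1/3}\rfloor,\quad\tau_0=m .$$
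For large $D$ we have $mR\ge D/4$ and $M\ge cJ^{16/3}$. Since $D\le\bar\kappa^8$, the number $\vartheta=\sqrt M/\bar\kappa$ is at most $1$.

**Lemma 4.** *There are a number $\beta\in[1/(4J^2),1]$ and a random pair $(x,\omega)$, with $x\in\{0,1/R,\dots,1\}$ and $\omega\in\{-1,1\}$, such that every polynomial $q$ of degree at most $J$ satisfies*
$$\mathbb E[\omega\,q(x)]=\beta\,q'(0).\tag{19}$$

*Proof.* Every point of $[0,1]$ lies within $1/(2R)$ of the grid. By (12),
$$\max_{[0,1]}|q|\le\max_{\rm grid}|q|+\tfrac12\max_{[0,1]}|q|.$$
A second use of (12) gives $|q'(0)|\le4J^2\max_{\rm grid}|q|$. By the Hahn–Banach theorem, there is a signed measure $\nu$ on the grid with $\|\nu\|_1\le4J^2$ and $\int q\,d\nu=q'(0)$ for all such $q$. Taking $q(x)=x$ shows that $\|\nu\|_1\ge1$. Draw $x$ from $|\nu|/\|\nu\|_1$, let $\omega$ be the sign of $\nu$ at $x$, and put $\beta=1/\|\nu\|_1$. ∎

**The block law.** Divide a carrier set of $mR$ indices into $m$ groups of size $R$. Regard $u$ as a vector of norm $\sqrt M$ in $\mathbb R^{Mp}$. Given $u$, draw the following independently for each group $g$:

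- a pair $(x_g,\omega_g)$ as in Lemma 4;
- an independent vector $\xi_g\sim N(0,I_{p+2})$;
- a vector $Z_g=(Z_{g,1},\dots,Z_{g,M})\in\mathbb R^{Mp}$ whose density with respect to the standard Gaussian is $1+\vartheta\,\omega_g\operatorname{sgn}\langle u,Z\rangle$.

Call the first $x_gR$ indices of group $g$ *marked*. They all receive the same vectors $X_i=\varrho\,\xi_g$ and $Y_{i,t}=\varrho Z_{g,t}$. All other indices receive zero.

By (19) with $q(x)=x$, the vector $\bar Y=(\bar Y_t)_t$ satisfies
$$\mathbb E[\bar Y\mid u]=\frac{mR}D\,\varrho\,\beta\,\vartheta\sqrt{\frac2\pi}\,\frac u{\sqrt M}.$$
Choose $\varrho$ so that this equals $10u$. Then $\bar\kappa\le\varrho\le C\bar\kappa J^2$. Put $\Lambda=2\varrho\sqrt{p+2}$, so that $\kappa\le\Lambda\le C\bar\kappa J^{5/2}$.

**Admissibility.** The density of $Z_g$ is at most $2$. By (10), the two norm bounds in (6) fail with probability at most $2m(M+1)e^{-p/2}=o(1)$. Independence of the groups gives
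$$\mathbb E\|\bar Y-10u\|^2+\mathbb E\,M^2\|\bar X\|^2\le\frac{CM^2\varrho^2p}m\le\frac{CJ^5}M=o(1).$$
The law is therefore admissible with probability $1-o(1)$ as $D\to\infty$.

**Repeated losses carry no information.** Draw all $m$ indices in advance. For each draw outside the carrier set, record its index. For each other draw, record its group and whether it is marked. This record is our side information, and it is independent of $u$. The probability that some group is drawn more than $J$ times is at most
$$m\binom m{J+1}\Big(\frac RD\Big)^{J+1}\le\frac m{(J+1)!}=o(1).$$
Fix a record in which this does not happen.

Suppose that group $g$ is drawn $j$ times, and that $r$ of these draws are marked. Given $x_g$, the likelihood of its marks is $q(x_g)$, where $q(x)=x^r(1-x)^{j-r}$. Given $u$ and the record, the groups remain independent, and $Z_g$ has density
$$1+\vartheta\,\bar\omega_g\operatorname{sgn}\langle u,Z\rangle,\qquad\bar\omega_g=\frac{\mathbb E[\omega\,q(x)]}{\mathbb E[q(x)]}\in[-1,1].$$
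If $r\ge2$, then $q'(0)=0$, so $\bar\omega_g=0$ by (19). For such a group, $(\xi_g,Z_g)$ is exactly standard Gaussian for every $u$.

Take the reference game in which every $Z_g$ is standard Gaussian. Groups with $r\ge2$ have the same law in both games, and we condition on their vectors. The vectors of groups with $r=0$ are never observed. Each group with $r=1$ enters exactly one reply and is independent of the history before that reply.

**A loss seen once carries little information.** Such a reply, divided by $\varrho$, is $o=\xi_g+BZ_{g,t}$. Put $W=\langle u,Z_g\rangle/\sqrt M$. In the reference game, $(W,o)$ is jointly Gaussian, with
$$\operatorname{Var}W=1,\qquad\operatorname{Cov}(o)\succeq I,\qquad\operatorname{Cov}(o,W)=Bu_t/\sqrt M .$$
Thus $\hat W=\mathbb E[W\mid o]$ has variance $\rho^2\le C_1^2/M^3\le1/2$. Given $o$, the variable $W$ has law $N(\hat W,1-\rho^2)$, and so
$$|\mathbb E[\operatorname{sgn}W\mid o]|\le2|\hat W| .$$
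The likelihood ratio of the reply is $1+\vartheta\bar\omega_g\mathbb E[\operatorname{sgn}W\mid o]$. Its chi-square divergence is therefore at most $4\vartheta^2\rho^2\le C/(\bar\kappa M)^2$.

There are at most $m$ such replies, and $m\le8\bar\kappa^2M^3$. The chain rule gives
$$\mathrm{KL}(P_u\|Q_u)\le\frac{Cm}{\bar\kappa^2M^2}\le CM .$$
By Lemma 3, the winning probability is $O(1/p)+o(1)$, which is below $1/25$ for large $D$.

Finally, $\Lambda M\le C(\bar\kappa m)^{1/3}J^{5/2}=o(\sqrt D)$, so Lemma 2 applies. Since
$$\frac{\tau_0}{\Lambda M}\ge\frac{c\,m^{2/3}}{\bar\kappa^{1/3}J^{5/2}}\ge\frac{c\,D^{2/3}}{\bar\kappa^{1/3}J^{23/6}},$$
the bound (9) follows. ∎

## F PROOFS OF THE UPPER BOUNDS

### F.1 SVRG

We use the sub-epoch scheme of [1] and analyze it with the Moreau envelope, as in [9]. Every estimate uses a batch of size two and the latest anchor, so the method belongs to both classes.

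Let $x^+$ minimize $F(\cdot)+\lambda\|\cdot-x\|^2$, and let $\varphi(x)$ be the minimum value. This subproblem is $\lambda$-strongly convex and $3L$-smooth. Run
$$y_{j+1}=y_j-\eta\big(v_j+2\lambda(y_j-x)\big),\qquad\eta=\frac\lambda{200L^2M^2},$$
where $v_j$ is the SVRG estimate at $y_j$. It is unbiased, and its variance is at most $L^2\|y_j-\bar w\|^2$. Hence
$$\mathbb E\|y_{j+1}-x^+\|^2\le(1-2\eta\lambda+11\eta^2L^2)\,\mathbb E\|y_j-x^+\|^2+2\eta^2L^2\|x^+-\bar w\|^2 .$$
The first coefficient is at most $1-\eta\lambda$. After $\lceil3/(\eta\lambda)\rceil=O(\kappa^2M^2)$ steps, the result $y$ satisfies
$$\mathbb E\|y-x^+\|^2\le\frac{\|y_0-x^+\|^2}{20}+\frac{\|x^+-\bar w\|^2}{100M^2}.\tag{20}$$

Take $M=\lfloor(\tau/\kappa^2)^{1/3}\rfloor$. An epoch places its anchor at the current point $x_0$. For $k=0,\dots,M-1$, it computes $x_{k+1}$ by the procedure above with $x=y_0=x_k$. The epoch costs $O(\tau)$. Define
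$$\mathsf D=\sum_{k<M}\mathbb E\|x_k^+-x_k\|^2,\qquad\mathsf E=\sum_{k<M}\mathbb E\|x_{k+1}-x_k^+\|^2 .$$
Cauchy–Schwarz gives $\mathbb E\|x_k^+-x_0\|^2\le2M(\mathsf D+\mathsf E)$. Summing (20) yields $\mathsf E\le\mathsf D/20+(\mathsf D+\mathsf E)/50$, so $\mathsf E\le\mathsf D/2$. Moreover,
$$\varphi(x_{k+1})\le\varphi(x_k)-\lambda\|x_k^+-x_k\|^2+\lambda\|x_{k+1}-x_k^+\|^2 .$$
Run $T$ epochs from $0$, and choose $x$ uniformly among the $TM$ proximal centers. Telescoping gives $\mathbb E\|x^+-x\|^2\le2\Delta/(\lambda TM)$.

Now keep $x$ fixed, start from $y=x$, and repeatedly apply (20) with $M=1$ and $\bar w=y_0$ equal to the current point. After $O(\log(2\kappa))$ repetitions, each of cost $O(\tau)$, we have $\mathbb E\|y-x^+\|^2\le\kappa^{-2}\,\mathbb E\|x-x^+\|^2$. Since $\nabla F(x^+)=2\lambda(x-x^+)$,
$$\mathbb E\|\nabla F(y)\|^2\le\frac{20\lambda\Delta}{TM}.$$
Taking $T=\lceil20\lambda\Delta/(M\varepsilon^2)\rceil$ proves the right side of (8). ∎

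### F.2 SARAH

This is the argument of [21]. Use epochs of $b=\lceil\sqrt\tau\rceil$ steps $w_{t+1}=w_t-\eta v_t$, with $\eta=1/(2L)$. Each epoch starts with a full gradient and then updates
$$v_t=v_{t-1}+\frac1b\sum_{l=1}^b\big(\nabla f_{i_l}(w_t)-\nabla f_{i_l}(w_{t-1})\big).$$
The estimation errors form a martingale, so within an epoch
$$\mathbb E\|v_t-\nabla F(w_t)\|^2\le\frac1{4b}\sum_{j<t}\mathbb E\|v_j\|^2 .$$
Smoothness gives
$$F(w_{t+1})\le F(w_t)-\frac\eta2\|\nabla F(w_t)\|^2-\frac\eta4\|v_t\|^2+\frac\eta2\|v_t-\nabla F(w_t)\|^2 .$$
When we sum over an epoch and take expectations, the error terms are absorbed by the terms in $\|v_t\|^2$. After $T$ epochs, a uniformly chosen iterate satisfies $\mathbb E\|\nabla F\|^2\le4L\Delta/(Tb)$. Each epoch costs $O(\tau)$, so the total cost is $O(\tau+\sqrt\tau L\Delta/\varepsilon^2)$. ∎
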